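\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Exc}{\mathcal{E}_R}

\begin{document}

\title{PureGCON: Graph Convolutional Networks with Pure Edge Differential Privacy, Sharp Sensitivity, and Near-Optimal Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph convolutional networks (GCNs) learn from the edges of a graph, and a released model can expose those edges. The {\sf GCON} algorithm of Wei et al.\ prevents this by perturbing the training objective of a linear GCN. Its main theorem guarantees $(\epsilon,\delta)$-edge differential privacy (DP) for $\delta>0$. However, the required regularization and the noise per coordinate both grow with the feature dimension $d$, and the theorem says nothing about accuracy.

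We propose {\sf PureGCON}, which uses the same graph convolution and satisfies edge DP with $\delta=0$. Its calibration is independent of $d$. We also lower the sensitivity bound for $m\ge2$ propagation steps from $2m$ to $4m/3$, which is sharp up to an additive constant. Finally, for a fixed number of classes, we determine the minimax excess empirical risk on $n$-node graphs within a factor $O(\sqrt{\log n})$, for both pure and approximate DP. {\sf PureGCON} attains the pure-DP optimum within a constant factor over a polynomial range of parameters, whereas {\sf GCON} is polynomially suboptimal however it is tuned.
\end{abstract}

\section{Introduction}
In social, medical, and financial graphs, the existence of a link is often more confidential than the attributes of its endpoints. A GCN mixes node features along links, and the trained model can be attacked to recover them~\cite{linkteller}. Edge DP limits every such attack by requiring that the distribution of the model barely depend on any one edge.

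This paper studies the setting of {\sf GCON}~\cite{gcon}. Public features are propagated over a private graph by personalized PageRank, and a linear classifier is fitted to the result. {\sf GCON} adds a random linear term to the objective, following~\cite{cms}, and Theorem~1 of~\cite{gcon} calibrates this term to give $(\epsilon,\delta)$-DP.

\vspace{2pt}\noindent\textbf{Challenges.}
One edge can move the aggregated features of every node. The total movement is bounded by a sensitivity $\Psi$, but its effect on the gradient grows with the size of the model. Neither the upper bounds nor the optimal rates for datasets that differ in one record carry over to this situation.

\vspace{2pt}\noindent\textbf{Limitations of existing solutions.}
Let $n_1$ be the number of labeled nodes, and put $N=n_1\epsilon/\Psi$. {\sf GCON} controls the size of the model through its regularization coefficient $\Lambda$. This costs a failure probability $\delta$, forces $\Lambda=\Omega(d/N)$, and inflates the noise by a factor of order $1/\Lambda$. We show that its worst-case excess risk is consequently $\Omega(\min\{1,d/N+d^{1/4}/\sqrt N\})$. The general-purpose tools for pure DP, namely spherical noise~\cite{cms,kst} and the exponential mechanism~\cite{bst}, give bounds linear in $d$.

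\vspace{2pt}\noindent\textbf{Our contributions.}
Firstly, we find the sharp leading constant of the propagation sensitivity (Lemma~\ref{lem:sens}). The value $\Psi$ is presented as tight in~\cite{gcon}. It is a valid upper bound, but it is too large whenever two or more steps are used, asymptotically by a factor $3/2$.

Secondly, we strengthen the privacy theorem of~\cite{gcon} (Theorem~\ref{thm:dp}). The new guarantee has $\delta=0$, uses the smaller sensitivity, and needs neither regularization nor noise per coordinate that grows with $d$. Against comparators of constant norm, the excess risk becomes $\tilde O(\min\{\sqrt d/N,N^{-2/3}\})$ (Theorem~\ref{thm:up}).

Thirdly, we prove lower bounds for all edge-private algorithms (Theorem~\ref{thm:low}). Against comparators of norm $R$, the minimax excess risk is
\begin{equation}\label{eq:rate}
\min\Big\{1,\ \frac{Rd}{N},\ \frac{R^2\sqrt d}{N},\ \frac{R^2}{N^{2/3}}\Big\}
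\end{equation}
up to a factor $O(\sqrt{\log n})$. The third term exceeds the familiar record-level rate by a factor $R$. This extra cost appears as soon as a second propagation step is used.

Sections~\ref{sec:pre} and~\ref{sec:prob} fix the setting, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:ana} analyzes its privacy and Section~\ref{sec:util} its accuracy. Sections~\ref{sec:rel} and~\ref{sec:con} discuss related work and conclude. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\bm M\|_{1,1}=\sum_{i,j}|M_{ij}|$.

\subsection{Propagation with PPR and APPR}
Consider a simple undirected graph on $n$ nodes with adjacency matrix $\bm A$. Let $D_i$ be one plus the degree of node $i$, let $\bm D=\operatorname{diag}(D_i)$, and let $\bm P=\bm D^{-1}(\bm A+\bm I)$. Fix a restart probability $\alpha\in(0,1)$. For $m\in\{0,1,\dots,\infty\}$, let $T_m\le m$ be a nonnegative random integer with $\Pr[T_m\ge j]=(1-\alpha)^j$ for $j\le m$. The propagation matrix of~\cite{gcon} is
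\[
\bm R_m=\E\,\bm P^{T_m}.
\]
This is personalized PageRank (PPR) for $m=\infty$, and its approximation (APPR) otherwise. The mean walk length is
\[
\tau_m=\E\,T_m=\tfrac{1-\alpha}{\alpha}\big[1-(1-\alpha)^m\big].
\]

The feature matrix $\bm X$ has rows of unit norm. Given steps $m_1,\dots,m_s$, not all zero, the aggregated features are
\begin{equation}\label{eq:Z}
\bm Z=\tfrac1s(\bm R_{m_1}\bm X,\dots,\bm R_{m_s}\bm X)=\bm S\bar{\bm X}\in\mathbb R^{n\times d}.
\end{equation}
Here $\bm S=\frac1s(\bm R_{m_1},\dots,\bm R_{m_s})$ is row-stochastic, and $\bar{\bm X}$ is block diagonal with $s$ copies of $\bm X$. We denote the $q=sn$ rows of $\bar{\bm X}$ by $\bm x_1,\dots,\bm x_q$. Each row $\bm z_i$ of $\bm Z$ is a convex combination of these unit vectors.

\subsection{Differential Privacy}
\begin{definition}[Edge DP]
Two inputs are neighboring if they have the same nodes, features, and labels, and their graphs $G,G'$ differ in one edge. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
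$\Pr[\mathcal A(G)\in O]\le e^\epsilon\Pr[\mathcal A(G')\in O]+\delta$
for all neighboring inputs and all Borel sets $O$. The case $\delta=0$ is called pure DP, or $\epsilon$-DP.
\end{definition}

\section{Problem Setting}\label{sec:prob}
Nodes $1,\dots,n_1$ carry one-hot labels $\bm y_i\in\{0,1\}^c$, where $c\ge2$. As in~\cite{gcon}, features and labels are public. The feature encoder of~\cite{gcon} uses no edges, so we regard $\bm X$ as its normalized output. The empirical risk of $\Th=(\bm\theta_1,\dots,\bm\theta_c)\in\mathbb R^{d\times c}$ is
\[
\cL(\Th)=\frac1{n_1}\sum_{i=1}^{n_1}\sum_{j=1}^c\ell(\bm z_i^T\bm\theta_j;y_{ij}).
\]
For privacy, $\ell$ may be any convex loss with $|\ell'|\le c_1$, $|\ell''|\le c_2$, and $|\ell'''|\le c_3$. For accuracy, we take either of the losses in~\cite{gcon}, the logistic loss and the pseudo-Huber loss:
\[
\frac{\log(1+e^u)-yu}{c},\qquad
\frac{\delta_l^2}{c}\Big(\sqrt{1+(u-y)^2/\delta_l^2}-1\Big).
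\]
Accuracy is measured by the excess risk
\[
\Exc(\Th)=\cL(\Th)-\min\{\cL(\Th^*):\ \|\bm\theta^*_j\|\le R\ \text{for all }j\}.
\]
The output $\Th$ itself may have any norm. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\asymp$ depend only on $c$ and $\ell$.

\section{PureGCON}\label{sec:alg}
\subsection{High-Level Idea}
By Eq.~\eqref{eq:Z}, an edge changes only the weights with which public vectors are mixed. We use this fact twice. First, the change of a prediction $\bm z_i^T\bm\theta_j$ is controlled by the numbers $\bm x_l^T\bm\theta_j$, which can be constrained without looking at the graph. Second, the change of the gradient is a combination of the $\bm x_l$ with small total weight. The noise therefore needs exponential tails only along these $q$ directions.

\subsection{Objective Perturbation}
For a parameter $\rho>0$, define the public convex set
\[
\cK_\rho=\{\Th:\ |\bm x_l^T\bm\theta_j|\le\rho\ \text{for all }l,j\}.
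\]
Let $\bm G\in\mathbb R^{d\times c}$ have independent standard normal entries. Let $\bm a_1,\dots,\bm a_q\in\mathbb R^c$ be independent of each other and of $\bm G$. Each $\bm a_l$ is zero with probability $1-1/q$. Otherwise it has a uniform direction and an Erlang radius with shape $c$ and rate $\sqrt{c+1}$. The noise matrix is
\begin{equation}\label{eq:B}
\bm B=\sigma\Big(\bm G+\sum_{l=1}^q\bm x_l\bm a_l^T\Big).
\end{equation}
On average, only one term of the sum is nonzero.

\subsection{The Complete Algorithm}
Algorithm~\ref{alg} draws the noise once and solves one strongly convex program. As in~\cite{gcon}, the analysis concerns the exact minimizer.

\begin{algorithm}[ht]\small
\caption{Training {\sf PureGCON}}\label{alg}
\KwIn{Graph, features, labels, $\alpha$, $m_1,\dots,m_s$, and $\rho,\Lambda,\sigma>0$.}
Compute $\bm Z$ by Eq.~\eqref{eq:Z}\;
Sample $\bm B$ by Eq.~\eqref{eq:B}\;
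$\displaystyle\Th_{priv}=\argmin_{\Th\in\cK_\rho}\ \cL(\Th)+\tfrac\Lambda2\|\Th\|_F^2+\tfrac1{n_1}\langle\bm B,\Th\rangle$\;
\Return $\Th_{priv}$\;
\end{algorithm}

\section{Analysis}\label{sec:ana}
The sensitivity bound of~\cite{gcon} is $\Psi=\frac1s\sum_i2\tau_{m_i}$. We replace it by
\[
\Phi=\frac1s\sum_{i=1}^s\Phi_{m_i},\qquad \Phi_m=\frac43\tau_m+\frac23\Pr[T_m=1].
\]
Note that $\frac23\Psi\le\Phi\le\Psi$, and that $\Phi<\Psi$ if some $m_i\ge2$. Also put
\[
\lambda=\sqrt{c+1}+\sqrt{2c+2\log q}.
\]
The following theorem is proved in Appendix~\ref{app:dp}.

\begin{theorem}\label{thm:dp}
For all $\rho,\Lambda,\sigma>0$, Algorithm~\ref{alg} satisfies pure $(\epsilon_B+\epsilon_\Lambda)$-DP, where
\begin{align*}
\epsilon_B&=\lambda\sqrt c\,(c_1+c_2\rho)\Phi/\sigma,\\
\epsilon_\Lambda&=cd\log\Big(1+\frac{(2c_2+c_3\rho)\Phi}{dn_1\Lambda}\Big).
\end{align*}
In particular, for any $\omega\in(0,1)$, it is $\epsilon$-DP if
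\begin{equation}\label{eq:cal}
\begin{aligned}
\sigma&=\frac{\lambda\sqrt c\,(c_1+c_2\rho)\Phi}{\omega\epsilon},\\
\Lambda&\ge\Lambda_0:=\frac{c(2c_2+c_3\rho)\Phi}{n_1(1-\omega)\epsilon}.
\end{aligned}
\end{equation}
If $\bm B$ is instead the noise of~\cite{gcon}, with density proportional to $\exp(-\beta\sum_j\|\bm b_j\|)$, the first statement holds with $\epsilon_B=\beta c(c_1+c_2\rho)\Phi$.
\end{theorem}

\noindent\textbf{Remark.}
Theorem~1 of~\cite{gcon} uses a high-probability bound $c_\theta>c_1/\Lambda$ on $\|\bm\theta_j\|$. Take the noise and total regularization of that theorem, and set $\rho=c_\theta$. The last statement above then gives pure $\epsilon$-DP, and the output equals that of {\sf GCON} with probability at least $1-\delta$ \cite[Lemma~9]{gcon}. So every configuration of {\sf GCON} has a purely private counterpart.

Further gains come from Eq.~\eqref{eq:cal}, in which $\rho$ is no longer tied to $1/\Lambda$ and $d$ does not appear. At equal $\rho$ and $\epsilon_B$, the noise~\eqref{eq:B} has $\lambda^2/(cd)$ times the expected squared norm of the noise of~\cite{gcon}. It is thus the smaller of the two once $d>\lambda^2/c$.

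\subsection{Analysis Overview}
The proof combines two lemmas with the change of variables of~\cite{cms}. Lemma~\ref{lem:sens} bounds the change of the mixing weights $\bm S$. Lemma~\ref{lem:noise} shows that the noise hides the resulting change of the gradient. The Jacobian is bounded as in~\cite[Lemma~7]{gcon}, and the constraint is handled by a limit argument in the manner of~\cite{kst}.

\subsection{Sensitivity of the Propagation}
Primes denote quantities computed on a neighboring graph.

\begin{lemma}\label{lem:sens}
We have $\|\bm P-\bm P'\|_{1,1}\le2$ and
\[
\|\bm P^j-\bm P'^j\|_{1,1}\le 4j/3\qquad(j\ge2).
\]
Consequently, $\sum_i\|\bm z_i-\bm z_i'\|\le\|\bm S-\bm S'\|_{1,1}\le\Phi$. Conversely, for $s=1$, the supremum of $\sum_i\|\bm z_i-\bm z_i'\|$ over neighboring inputs of all sizes is at least $\Phi-2$.
\end{lemma}

For example, $m=10$ and $\alpha=0.2$ give $\Phi\approx4.87$, against $\Psi\approx7.14$. The proof, in Appendix~\ref{app:sens}, stops the random walk when it first uses the private edge. The probability of stopping, as a function of the starting node, has connected superlevel sets. On a large connected set the average of $D_i$ is at least about $3$, while the argument of~\cite{gcon} uses only $D_i\ge2$.

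\subsection{Stability of the Noise}
\begin{lemma}\label{lem:noise}
The density $\mu$ of the noise~\eqref{eq:B} satisfies
\[
\Big|\log\frac{\mu(\bm B+\sum_l\bm x_l\bm w_l^T)}{\mu(\bm B)}\Big|\le\frac\lambda\sigma\sum_l\|\bm w_l\|
\]
for all $\bm B$ and all $\bm w_l\in\mathbb R^c$. Moreover, $\E\bm B=0$, $\E\|\bm B\|_F^2=c(d+1)\sigma^2$, and $\E(\bm z^T\bm b_j)^2\le2\sigma^2$ whenever $\|\bm z\|\le1$.
\end{lemma}

A Gaussian violates pure DP only in its tails. Appendix~\ref{app:noise} shows that the rare exponential component dominates there.

\section{Utility and Optimality}\label{sec:util}
Throughout this section,
\[
N=\frac{n_1\epsilon}{\Psi},\quad L=\log(qc),\quad k=\min\big\{d,(N^2/L)^{1/3}\big\}.
\]
The three theorems below are proved in Appendices~\ref{app:up}--\ref{app:gcon} and summarized in Table~\ref{tab}.

\begin{table}[ht]
\caption{Worst-case excess risk for $R^2\le k$}\label{tab}
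\centering
\begin{tabular}{lcl}
\toprule
Algorithm & DP & Excess risk\\
\midrule
{\sf GCON}~\cite{gcon} & approx. & $\Omega(\min\{1,d/N+d^{1/4}/\sqrt N\})$\\
Exp.\ mechanism & pure & $O(Rd/N)$\\
{\sf PureGCON} & pure & $O(R^2\sqrt{kL}/N)$\\
Any & pure & $\Omega(R^2\sqrt{k\log(2k/R^2)}/N)$\\
Any & approx. & $\Omega(R^2\sqrt k/N)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Upper Bound}
\begin{theorem}\label{thm:up}
Let $R\ge1$ and $N\ge64L^2$. Run Algorithm~\ref{alg} with $\rho=2R$, $\omega=1/2$, $\sigma$ as in Eq.~\eqref{eq:cal}, and $\Lambda=\max\{\Lambda_0,\sigma\sqrt k/(n_1R)\}$. Then, on every input,
\[
\E\,\Exc(\Th_{priv})=O\big((R^2\sqrt{kL}+R^3)/N\big).
\]
Choosing among Algorithm~\ref{alg}, the exponential mechanism, and the zero model according to the public parameters gives $\epsilon$-DP with expected excess risk
\[
O\big(\min\{1,\ Rd/N,\ R^2\sqrt{kL}/N\}\big).
\]
\end{theorem}

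\subsection{Lower Bounds}
For the lower bounds we assume
\begin{equation}\label{eq:ass}
\begin{gathered}
s=1,\quad 2\le m\le\infty,\quad \alpha\le\tfrac45,\quad d\ge4,\quad \epsilon\le1,\\
n\ge2n_1,\quad R\ge2\log(2c),\quad N\ge C,
\end{gathered}
\end{equation}
where $C$ is a sufficiently large constant.

\begin{theorem}\label{thm:low}
Assume~\eqref{eq:ass}, and let $\mathcal A$ be any $(\epsilon,\delta)$-DP algorithm with outputs in $\mathbb R^{d\times c}$.
\begin{itemize}
\item[(a)] If $\delta\le10^{-4}\epsilon$, then on some input $\E\,\Exc(\mathcal A)$ is at least a constant times~\eqref{eq:rate}.
\item[(b)] If $\delta=0$ and $R^2\le k$, then on some input
\[
\E\,\Exc(\mathcal A)=\Omega\big(R^2\sqrt{k\log(2k/R^2)}/N\big).
\]
\end{itemize}
\end{theorem}

Under the hypotheses of both theorems, \eqref{eq:rate} is therefore the minimax rate within a factor $O(\sqrt{\log n})$. If $k/R^2\ge n^\gamma$ for a fixed $\gamma>0$, then Algorithm~\ref{alg} is optimal under pure DP within a factor $O(\gamma^{-1/2})$. In that range, even the logarithm is necessary.

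The condition $m\ge2$ is needed. For $s=m=1$ and $\alpha\le4/5$, a recalibration achieves $O((R\sqrt{dL}+R^2)/N)$; see Appendix~\ref{app:up}. At $R=\sqrt d$ and large $N$, a second step thus raises the cost of privacy from $\tilde O(d/N)$ to $\Omega(d^{3/2}/N)$.

\subsection{Comparison with GCON}
The gap in Table~\ref{tab} cannot be closed by tuning.

\begin{theorem}\label{thm:gcon}
Assume~\eqref{eq:ass}. There is an input on which {\sf GCON}, calibrated by Theorem~1 of~\cite{gcon} with any $\Lambda>0$ and $\omega,\delta\in(0,1)$, has expected excess risk $\Omega(\min\{1,d/N+d^{1/4}/\sqrt N\})$.
\end{theorem}

For fixed $d$ and $R$, the risk improves from $\Omega(N^{-1/2})$ to $\tilde O(N^{-1})$. For fixed $R$ and $d\ge N$, it improves from a constant to $\tilde O(N^{-2/3})$.

\section{Related Work}\label{sec:rel}
Edge-private graph learning has been approached by perturbing the adjacency matrix~\cite{linkteller} or the aggregated features~\cite{gap}, and more recently through subsampling stability~\cite{zhang}. Epasto et al.~\cite{epasto} study the private release of PPR vectors. The closest work is {\sf GCON}~\cite{gcon}, from which we take the model, the idea of summing the changes over all nodes, and the form of the Jacobian estimate.

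Objective perturbation was developed by Chaudhuri, Monteleoni, and Sarwate~\cite{cms}. Kifer, Smith, and Thakurta~\cite{kst} added constraints and Gaussian noise. Later work sharpened the Gaussian accounting~\cite{rkw} and treated finite gradient descent~\cite{wa}. Dimension-free risk bounds for linear models under approximate DP appear in~\cite{jt,abgmu}. These analyses assume that a single record changes. In that model, Bassily, Smith, and Thakurta~\cite{bst} showed that the optimal dependence on the dimension is $d$ for pure DP and about $\sqrt d$ for approximate DP.

Shaping pure-DP noise by the convex hull of known vectors is due to Hardt and Talwar~\cite{ht}. For random linear queries, their $K$-norm mechanism already replaces a factor $\sqrt d$ by the square root of a logarithm. Awan and Slavkovi\'c~\cite{as} brought $K$-norm noise to objective perturbation. Lemma~\ref{lem:noise} realizes the same principle for arbitrary unit vectors with an elementary sampler. Our lower bounds use Assouad's method and the packing argument of~\cite{ht}; the new ingredient is the family of graphs.

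\section{Conclusion}\label{sec:con}
Objective perturbation can train the GCN of~\cite{gcon} under pure edge DP, with an asymptotically sharp sensitivity and a dimension-free calibration. Together with the exponential mechanism, it attains the minimax excess empirical risk within $O(\sqrt{\log n})$. The results are theoretical, and we report no experiments. The optimal dependence on the number of classes, and the exact logarithmic factor outside the range identified above, remain open.

\appendix

\subsection{Proof of Lemma~\ref{lem:sens}}\label{app:sens}
\begin{proof}
Let $G'$ be $G$ with the edge $\{u,v\}$ removed. All $D_i$ refer to $G$. Let $\bm Q$ be $\bm P$ with the entries $(u,v)$ and $(v,u)$ set to zero, and put $\bm g_j=\bm1-\bm Q^j\bm1$. Thus $g_j(i)$ is the probability that the walk from $i$ crosses $\{u,v\}$ within $j$ steps.

Entrywise, $\bm Q\le\bm P$ and $\bm Q\le\bm P'$. So both $\bm P^j-\bm Q^j$ and $\bm P'^j-\bm Q^j$ are nonnegative with row sums $\bm g_j$, and
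\begin{equation}\label{eq:row}
\tfrac12\textstyle\sum_l|(\bm P^j-\bm P'^j)_{il}|\le g_j(i).
\end{equation}
With $\bm f=\bm e_u+\bm e_v$, we have
\[
\bm g_1=\bm D^{-1}\bm f,\qquad \bm g_j=\bm g_1+\bm Q\bm g_{j-1}.
\]

\noindent\textbf{Case $j=1$.} Here $\|\bm g_1\|_1=1/D_u+1/D_v\le1$.

\noindent\textbf{Case $j=2$.} Column $w\in\{u,v\}$ of $\bm Q$ sums to at most $1/D_w+(D_w-2)/2$. Hence $\|\bm g_2\|_1\le1+D_u^{-2}+D_v^{-2}$, which is below $4/3$ if $D_u,D_v\ge3$.

Otherwise, say $D_u=2$, so that $u$ is isolated in $G'$. The left side of~\eqref{eq:row} at $i=u$ is then $1-(\bm P^2)_{uu}=g_2(u)-1/(2D_v)$. Summing over rows gives at most $\frac54+D_v^{-2}-1/(2D_v)\le\frac54<\frac43$.

\noindent\textbf{Case $j\ge3$.} Put $h_a=\bm f^T\bm g_a$. Since $\bm1^T\bm D\bm Q=\bm1^T\bm D-\bm f^T$, the recursion gives
\begin{equation}\label{eq:mass}
\sum_iD_ig_j(i)=2j-\sum_{a=1}^{j-1}h_a.
\end{equation}
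For $i\notin\{u,v\}$, we have $g_j(i)=(\bm P\bm g_{j-1})_i\le(\bm P\bm g_j)_i$.

Fix $t>0$ such that $V_t=\{i:g_j(i)>t\}$ is nonempty. We claim that every component of the subgraph induced by $V_t$ meets $\{u,v\}$. Suppose one does not, and take a maximizer of $g_j$ on it. No neighbor of this node has a larger value, so by the last inequality all its neighbors have the same value. Repeating the argument shows that the component is a whole component of $G$. But $g_j$ vanishes outside the component of $G$ containing $u$, a contradiction.

Since $u$ and $v$ are adjacent, $V_t$ is connected and spans at least $|V_t|-1$ edges. If it contains only one of $u,v$, the edge $\{u,v\}$ contributes one more to its degree sum. In both cases,
\[
\textstyle\sum_{i\in V_t}D_i\ge3|V_t|-|V_t\cap\{u,v\}|.
\]
Integrating over $t$ and using~\eqref{eq:mass} yields
\[
3\|\bm g_j\|_1\le2j+h_j-\textstyle\sum_{a=1}^{j-1}h_a.
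\]
The matrix $\bm D^{1/2}\bm Q\bm D^{-1/2}$ is symmetric with spectral radius at most one. Therefore
\[
h_j-h_{j-1}=\bm f^T\bm Q^{j-1}\bm D^{-1}\bm f\le\bm f^T\bm D^{-1}\bm f=h_1.
\]
As $j\ge3$, this gives $\|\bm g_j\|_1\le2j/3$, and~\eqref{eq:row} finishes the case.

Averaging over $T_m$ gives $\|\bm R_m-\bm R_m'\|_{1,1}\le\Phi_m$. The bounds on $\bm S$ and $\bm Z$ follow from~\eqref{eq:Z}.

\noindent\textbf{Sharpness.} Let $G'$ consist of two stars with $K$ leaves each and centers $u,v$. Give one star the feature $\bm x$ and the other $-\bm x$. Adding $\{u,v\}$ moves $\bm z_i$ by twice the probability that the walk from $i$ ends in the other star.

As $K\to\infty$, a walk from a leaf is at its own center at time $a$ with probability tending to $p_a$, where $p_0=0$ and $p_{a+1}=(1-p_a)/2$. Thus $p_a=(1-(-\frac12)^a)/3$. From the center it crosses with probability $1/(K+2)$, and it crosses back within a fixed time with probability $o(1)$. So the total movement of the $2K$ leaves after $j$ steps tends to $4\sum_{a<j}p_a\ge\frac43(j-1)$. By Fatou's lemma, the supremum is at least $\frac43(\tau_m-1)\ge\Phi_m-2$.
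\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
\begin{proof}
By scaling, assume $\sigma=1$. Put $\gamma=\sqrt{c+1}$ and $\Delta=\lambda-\gamma$. A nonzero $\bm a_l$ has density $\pi(\bm a)\propto e^{-\gamma\|\bm a\|}$, with second moment $c(c+1)/\gamma^2=c$. Hence each entry of $\bm a_l$ has mean zero and variance $1/q$. The moment claims follow.

Let $\varphi$ be the standard normal density on $\mathbb R^c$. Put $\psi=\varphi*\pi$ and $h=(1-1/q)\varphi+\psi/q$. We show that $\log h$ is $\lambda$-Lipschitz.

Like $\log\pi$, the function $\log\psi$ is $\gamma$-Lipschitz. At a point of norm $r$, it follows that
\[
\|\nabla h\|\le(1-1/q)r\varphi+\gamma\psi/q.
\]
This is at most $\lambda h$ if $r\le\lambda$. If $r=\lambda+y$ with $y>0$, it suffices to show $y\varphi\le\Delta\psi/q$. Jensen's inequality gives $\psi(0)\ge\varphi(0)e^{-c/2}$, so
\begin{align*}
\psi/\varphi&\ge e^{r^2/2-\gamma r-c/2}=e^{(\Delta+y)^2/2-c-1/2}\\
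&\ge qe^{\Delta y-1/2}\ge q\Delta y.
\end{align*}
Since $\Delta\ge1$, the required inequality holds.

Now fix $l$ and condition on all $\bm a_{l'}$ with $l'\ne l$. Up to a translation, $\bm B^T\bm x_l$ has density $h$, and it is independent of $(\bm I-\bm x_l\bm x_l^T)\bm B$. Adding $\bm x_l\bm w_l^T$ shifts the former by $\bm w_l$ and fixes the latter. So the conditional density changes by a factor of at most $e^{\lambda\|\bm w_l\|}$ in either direction. Averaging gives the same bound for $\mu$. Apply it for $l=1,\dots,q$ in turn.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dp}}\label{app:dp}
\begin{proof}
Fix neighboring inputs and $\Th\in\cK_\rho$. Let $\Delta_i=\sum_l|S_{il}-S'_{il}|$ and $u_{ij}=\bm z_i^T\bm\theta_j$. By Lemma~\ref{lem:sens} and Eq.~\eqref{eq:Z},
\[
\textstyle\sum_i\Delta_i\le\Phi,\quad\|\bm z_i-\bm z_i'\|\le\Delta_i,\quad|u_{ij}-u'_{ij}|\le\rho\Delta_i.
\]

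\noindent\textbf{Gradients.} We have $n_1\nabla\cL=\sum_l\bm x_l\bm w_l^T$, where $w_{lj}=\sum_{i\le n_1}S_{il}\ell'(u_{ij};y_{ij})$. For every $j$,
\[
|w_{lj}-w'_{lj}|\le\textstyle\sum_i\big(c_1|S_{il}-S'_{il}|+S'_{il}c_2\rho\Delta_i\big).
\]
Since $\bm S'$ is row-stochastic,
\begin{equation}\label{eq:grad}
\textstyle\sum_l\|\bm w_l-\bm w_l'\|_\infty\le(c_1+c_2\rho)\Phi.
\end{equation}

\noindent\textbf{Hessians.} The Hessian of $n_1\cL$ is block diagonal, with blocks $\sum_i\ell''(u_{ij};y_{ij})\bm z_i\bm z_i^T$. The matrix $\bm z_i\bm z_i^T-\bm z_i'\bm z_i'^T$ has nuclear norm at most $2\Delta_i$, and $\ell''$ changes by at most $c_3\rho\Delta_i$. Each block therefore changes by at most $(2c_2+c_3\rho)\Phi$ in nuclear norm.

\noindent\textbf{Change of variables.} On the interior $\cK_\rho^\circ$, define the nonnegative convex barrier
\[
h(\Th)=-\textstyle\sum_{l,j}\log\big(1-(\bm x_l^T\bm\theta_j/\rho)^2\big).
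\]
For $t>0$, put $F_t=n_1\cL+\frac{n_1\Lambda}2\|\cdot\|_F^2+th$. This function is strongly convex and diverges at the boundary. So for each $\bm B$, the function $F_t+\langle\bm B,\cdot\rangle$ has a unique minimizer $\Th_t$, and $-\nabla F_t$ is a $C^1$ diffeomorphism from $\cK_\rho^\circ$ onto $\mathbb R^{d\times c}$. The density of $\Th_t$ on $\cK_\rho^\circ$ is
\[
\mu(-\nabla F_t(\Th))\textstyle\prod_{j=1}^c\det\bm H_j(\Th),
\]
where $\bm H_j\succeq n_1\Lambda\bm I$ is the $j$-th Hessian block of $F_t$.

The barrier and the regularizer are the same for both graphs. By~\eqref{eq:grad} and Lemma~\ref{lem:noise}, the first factor changes by a ratio of at most $e^{\epsilon_B}$. For the noise of~\cite{gcon}, the corresponding bound holds because, by~\eqref{eq:grad}, each column of the gradient moves by at most $(c_1+c_2\rho)\Phi$.

The eigenvalues of $\bm H_j'^{-1}\bm H_j$ are positive, so the AM--GM inequality gives
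\begin{align*}
\frac{\det\bm H_j}{\det\bm H_j'}&\le\Big(1+\tfrac1d\operatorname{tr}\big(\bm H_j'^{-1}(\bm H_j-\bm H_j')\big)\Big)^d\\
&\le\Big(1+\frac{(2c_2+c_3\rho)\Phi}{dn_1\Lambda}\Big)^d.
\end{align*}
Hence $\Th_t$ is $(\epsilon_B+\epsilon_\Lambda)$-DP.

\noindent\textbf{Removing the barrier.} Fix $\bm B$, and let $F$ be $n_1$ times the objective of Algorithm~\ref{alg}. For every $\Th\in\cK_\rho^\circ$, we have $F(\Th_t)\le F(\Th)+th(\Th)$. So $F(\Th_t)\to\min_{\cK_\rho}F$ as $t\to0$, and strong convexity gives $\Th_t\to\Th_{priv}$. By dominated convergence,
\[
\E f(\Th_{priv})\le e^{\epsilon_B+\epsilon_\Lambda}\,\E f(\Th'_{priv})
\]
for every bounded continuous $f\ge0$. This extends to indicators of closed sets, and then to Borel sets by regularity. Finally, $\log(1+x)\le x$ shows that~\eqref{eq:cal} suffices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}\label{app:up}
\begin{proof}
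Let $\Th^*$ be the best comparator. Put $\bm V=\bm B/(n_1\Lambda)$ and $\nu=\sigma/(n_1\Lambda)$. The parameters satisfy
\[
\nu\le R/\sqrt k,\qquad\Lambda=O\big((R+\sqrt{kL})/N\big).
\]
Completing the square shows that $\Th_{priv}$ minimizes $\cL(\Th)+\frac\Lambda2\|\Th+\bm V\|_F^2$ over $\cK_{2R}$.

\noindent\textbf{Case (i): $k=d$.} Comparing with $\Th^*$ and using Lemma~\ref{lem:noise},
\begin{equation}\label{eq:lowdim}
\E\,\Exc\le\tfrac{c\Lambda}2\big(R^2+(d+1)\nu^2\big)=O(\Lambda R^2).
\end{equation}

\noindent\textbf{Case (ii): $k=(N^2/L)^{1/3}$.} Here $k\ge16L$. Let $W=\max_{l,j}|\bm x_l^T\bm v_j|$. If $W\le R$, then $\Th^*-\bm V$ is feasible and we compare with it. If $W>R$, the predictions of $\Th_{priv}$ and $\Th^*-\bm V$ differ by at most $3R+W\le4W$. In either case,
\[
\cL(\Th_{priv})\le\cL(\Th^*-\bm V)+\tfrac{c\Lambda R^2}2+4cc_1W\bm1_{W>R}.
\]
By Taylor's theorem and Lemma~\ref{lem:noise}, $\E\cL(\Th^*-\bm V)\le\cL(\Th^*)+cc_2\nu^2$.

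Next, $W\le\nu(W_1+W_2)$, where $W_1$ is the largest absolute value of $qc$ standard normal variables and $W_2=\sum_l\|\bm a_l\|$. Note that $\E W_2^2\le2c$. With $x=R/\nu\ge4\sqrt L$,
\begin{align*}
\E[W_1\bm1_{W_1>x/2}]&\le qc\,e^{-x^2/8}\le e^{-x^2/16}\le2/x,\\
\E[W_2\bm1_{W_2>x/2}]&\le4c/x.
\end{align*}
Since $W\bm1_{W>R}\le2\nu\sum_{i=1}^2W_i\bm1_{W_i>x/2}$, its expectation is at most $10c\nu^2/R$. Thus $\E\,\Exc=O(\Lambda R^2+R^2/k)$. In this case $1/k=\sqrt{kL}/N$, which proves the first claim.

\noindent\textbf{The other two options.} The zero model has excess risk $O(1)$, because $\ell\ge0$.

On the comparator set $\mathcal C$, one edge changes $\cL$ by at most $cc_1R\Phi/n_1$. Sampling from $\mathcal C$ with density proportional to $e^{-t\cL}$, where $t=n_1\epsilon/(2cc_1R\Phi)$, is therefore $\epsilon$-DP. The following standard argument bounds its risk (cf.~\cite{bst}). Translate $\Th^*$ to the origin and put $f=\cL-\cL(\Th^*)$. By convexity,
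\[
t^{cd}\textstyle\int_{\mathcal C}e^{-tf}=\int_{t\mathcal C}e^{-tf(y/t)}dy
\]
is nondecreasing in $t$. Its logarithmic derivative gives $\E f\le cd/t=O(Rd/N)$.

If $R^2\le k$, the term $R^3$ in the first claim is absorbed. If $R^2>k$, then $R^2\sqrt{kL}/N$ is $\Omega(Rd/N)$ in Case (i) and exceeds $1$ in Case (ii). The second claim follows.
\end{proof}

\noindent\textbf{One propagation step.} If $s=m=1$, only two rows of $\bm Z$ change. In Appendix~\ref{app:dp}, we may then replace $c_2\rho\Phi$ by $4c_1$ and $c_3\rho\Phi$ by $2c_2$. For $\alpha\le4/5$, this allows $\sigma=O(\sqrt L/\epsilon)$ and $\Lambda_0=O(1/N)$. With $\Lambda=\max\{\Lambda_0,\sigma\sqrt d/(n_1R)\}$, Eq.~\eqref{eq:lowdim} gives $O((R\sqrt{dL}+R^2)/N)$.

\subsection{A Star Linked to a Clique}
From here on we assume~\eqref{eq:ass}. We write $T=T_m$ and $\tau=\tau_m=\Psi/2\ge0.24$.

\begin{lemma}\label{lem:walk}
Join the center of a star with $M$ leaves to $t\ge1$ distinct nodes of a clique of size $M$, where $M\ge42t\Psi$. Let $\eta$ be the probability that the walk from a leaf is in the clique at time $T$. Then
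\[
t\Psi/(864M)\le\eta\le t\Psi/M.
\]
\end{lemma}
\begin{proof}
Let $p_j$ and $h_j$ be the probabilities of being in the clique and at the center at time $j$. The walk moves from the center to the clique with probability between $t/(3M)$ and $t/M$. So $p_j\le jt/M$, which gives the upper bound.

Let $J=M/(2t)\ge42\tau$. A leaf moves to the center with probability $1/2$, so $h_i+h_{i+1}\ge(1-p_i)/2\ge1/4$ for $i\le J$. Each step leaves the clique with probability at most $1/M$. Hence, for $2\le j\le J$,
\[
p_j\ge\Big(1-\frac1M\Big)^j\frac t{3M}\sum_{i<j}h_i\ge\frac{t\lfloor j/2\rfloor}{24M}\ge\frac{tj}{72M}.
\]
Next, $\Pr[T=1]/\tau\le\alpha/(2-\alpha)\le2/3$, and
\[
\E T^2=\textstyle\sum_{j=1}^m(2j-1)(1-\alpha)^j\le\tau+2\tau^2\le7\tau^2.
\]
Thus $\E[T\bm1_{2\le T\le J}]\ge\tau/3-7\tau^2/J\ge\tau/6$, and the lower bound follows.
\end{proof}

\subsection{The Hard Family of Graphs}\label{app:family}
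For an integer $b\ge1$, let $\mathcal W=\{\pm b^{-1/2}\}^b$ and $Q=2^b$. We use three coordinates $\bm e_0,\bm e_1,\bm e_2$ and $r$ further blocks of $b$ coordinates. Let $\bm\theta^{(l)}$ denote block $l$ of the first column of $\Th$.

\begin{lemma}\label{lem:family}
There are constants $C_0\ge1$ and $\kappa\in(0,1)$ with the following property. Let $r,b,t,M$ be positive integers with $rb+3\le d$ and
\begin{equation}\label{eq:fit}
M\ge C_0t\Psi\max\{R,b\sqrt r/Q\},\quad n_1\ge C_0rQM.
\end{equation}
Then there are features, labels, and graphs $G_{\bm v}$, indexed by $\bm v\in\mathcal W^r$, such that changing one $\bm v_l$ changes $4t$ edges. On $G_{\bm v}$, every $\Th$ satisfies
\[
\Exc(\Th)=\Omega\Big(\frac{bt^2\Psi^2R^2}{QMn_1}\cdot\#\{l:\ l\text{ fails}\}\Big),
\]
where block $l$ \emph{fails} if $-\langle\bm v_l,\bm\theta^{(l)}\rangle\le\kappa\|\bm\theta^{(l)}\|$.
\end{lemma}

The construction forces the model to have a coordinate of order $R$ along $\bm e_0$. A few private edges then leak a small multiple of $\bm e_0$ into many leaves, and an accurate model must compensate for it.

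\begin{proof}
Put $U=\log(2c)$ and $a=2U/R\le1$. There are three kinds of labeled nodes.

\noindent\textbf{Stars.} For each block $l$ and each $\bm w\in\mathcal W$, create a pair of stars with $M$ leaves each. All nodes of the first have feature $\bm w$ in block $l$, and all nodes of the second have the opposite feature. The leaves have class~1, and the centers are unlabeled.

Each block also has two unlabeled cliques of size $M$, with features $\bm e_0$ and $-\bm e_0$. In $G_{\bm v}$, the two stars of the pair indexed by $\bm v_l$ are linked to these two cliques, respectively, as in Lemma~\ref{lem:walk}. Their leaves have aggregated features $\pm((1-\eta)\bm v_l+\eta\bm e_0)$. All other features are unchanged by propagation.

\noindent\textbf{Anchors.} An anchor group has $2c-1$ isolated nodes for each of the two features $a\bm e_0\pm\sqrt{1-a^2}\bm e_1$. Among these $2c-1$ nodes, $c$ have class~1, and one has each other class. Define
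\begin{align*}
F_1&=c\,\ell(\cdot;1)+(c-1)\ell(\cdot;0),\\
F_j&=\ell(\cdot;1)+(2c-2)\ell(\cdot;0)\qquad(j\ge2).
\end{align*}
If column $j$ has $\bm e_0$-coordinate $\theta_0$, the loss of a group in that column is at least $2F_j(a\theta_0)$ by convexity. Equality holds when the $\bm e_1$-coordinate is zero.

Each $F_j$ has a unique minimizer $u_j$, with $|u_j|\le U$ and $u_1>0$. Indeed, the logistic loss gives $u_1=\log\frac c{c-1}$ and $u_j=-\log(2c-2)$ for $j\ge2$. The pseudo-Huber loss gives $u_j\in(0,1)$. Let $\gamma_0>0$ be the minimum of $F_1(u)-F_1(u_1)$ over $|u-u_1|\ge u_1/2$. We use
\[
A=\lfloor(n_1-2rQM-2)/(4c-2)\rfloor
\]
groups. For large $C_0$, we have $A\ge n_1/(8c)$.

\noindent\textbf{Fillers.} At least two labeled nodes remain. They are isolated, have class~1, and are split as evenly as possible between the features $\pm\bm e_2$. In every column, their loss is minimized at an $\bm e_2$-coordinate in $[-1,1]$.

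At most $4rQM\le n_1$ unlabeled nodes have been used. Any further unlabeled nodes are isolated.

\noindent\textbf{One block.} Let $c_0>0$ be the minimum of $\ell''(u;y)$ over $|u|\le1$ and $y\in\{0,1\}$. Fix a column $j$, let $y=\bm1_{j=1}$, and put
\[
\phi(u)=\ell(u;y)+\ell(-u;y)-2\ell(0;y).
\]
This function is even and strictly convex, with $\phi(0)=0$. It satisfies $\phi''\le2c_2$ everywhere and $\phi''\ge2c_0$ on $[-1,1]$.

Consider a block with secret $\bm v\in\mathcal W$ and parameters $\bm p\in\mathbb R^b$. Up to an additive constant, its loss is $Mf_{\bm v}(\eta\theta_0,\bm p)$, where
\[
f_{\bm v}(\xi,\bm p)=\sum_{\bm w\ne\bm v}\phi(\langle\bm w,\bm p\rangle)+\phi\big(\xi+(1-\eta)\langle\bm v,\bm p\rangle\big).
\]
Put $\bar f(\xi)=\min_{\bm p}f_{\bm v}(\xi,\bm p)$. By the symmetry of $\mathcal W$, this does not depend on $\bm v$. It is even and convex, and $0\le\bar f(\xi)\le\phi(\xi)\le c_2\xi^2$. For large $C_0$, Lemma~\ref{lem:walk} gives $\eta\le1/2$ and $\eta R\le\xi_0:=\sqrt{c_0/c_2}\le1$.

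Suppose that $|\xi|\le\xi_0$ and $f_{\bm v}(\xi,\bm p)\le\phi(\xi)$. For $\bm w\ne\bm v$, we then have $\phi(\langle\bm w,\bm p\rangle)\le c_0\le\phi(1)$, so $|\langle\bm w,\bm p\rangle|\le1$. Also $\sum_{\bm w}\langle\bm w,\bm p\rangle^2=Q\|\bm p\|^2/b$. Omitting $\bm v$ loses at most half of this sum, because $-\bm v\in\mathcal W$. Using the tangent of $\phi$ at $\xi$, we get
\begin{equation}\label{eq:gain}
\begin{aligned}
0&\le\phi(\xi)-f_{\bm v}(\xi,\bm p)\\
&\le-(1-\eta)\phi'(\xi)\langle\bm v,\bm p\rangle-\frac{c_0Q}{2b}\|\bm p\|^2.
\end{aligned}
\end{equation}
Since $|\phi'(\xi)|\le2c_2|\xi|$, it follows that
\begin{equation}\label{eq:norm}
\|\bm p\|\le4c_2|\xi|b/(c_0Q).
\end{equation}

Now let $0<\xi\le\xi_0$. For $h\ge0$, Taylor's theorem gives
\[
f_{\bm v}(\xi,-h\bm v)\le\phi(\xi)-c_0\xi h+c_2h^2Q/b.
\]
Optimizing $h$ yields $\bar f(\xi)\le\phi(\xi)-2\Gamma$, where $\Gamma=c_0^2\xi^2b/(8c_2Q)$. If $f_{\bm v}(\xi,\bm p)-\bar f(\xi)<\Gamma$, then~\eqref{eq:gain} and~\eqref{eq:norm} give
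\[
-\langle\bm v,\bm p\rangle>\frac\Gamma{2c_2\xi}\ge\kappa\|\bm p\|,\qquad\kappa:=\Big(\frac{c_0}{4c_2}\Big)^3.
\]
So a failing block has $f_{\bm v}(\xi,\bm p)-\bar f(\xi)\ge\Gamma$.

\noindent\textbf{The global minimizer is a comparator.} Minimize the total loss of column $j$ over all coordinates except $\theta_0$. Up to a constant, this leaves
\[
H_j(\theta_0)=2AF_j(a\theta_0)+rM\bar f(\eta\theta_0).
\]
Its minimizer lies between $0$ and $u_j/a$, so $|\theta_0|\le R/2$. By~\eqref{eq:norm} and~\eqref{eq:fit}, the $r$ optimal blocks have joint norm at most $2c_2\eta Rb\sqrt r/(c_0Q)\le R/2$, for large $C_0$. Hence some global minimizer of $\cL$ has squared column norms at most $R^2/2+1\le R^2$.

Every column thus contributes a nonnegative amount to $\Exc$. Keeping only the first, and writing $\xi=\eta\theta_0$,
\begin{align*}
n_1\Exc(\Th)\ge{}&H_1(\theta_0)-\min H_1\\
&+M\textstyle\sum_l\big[f_{\bm v_l}(\xi,\bm\theta^{(l)})-\bar f(\xi)\big].
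\end{align*}

\noindent\textbf{Case (i): $|a\theta_0-u_1|\ge u_1/2$.} Comparing with $u_1/a$ gives $H_1(\theta_0)-\min H_1\ge2A\gamma_0-rMc_0\ge A\gamma_0$, for large $C_0$. So $\Exc=\Omega(1)$. This suffices, since~\eqref{eq:fit} implies $rbt^2\Psi^2R^2/(QMn_1)\le1$.

\noindent\textbf{Case (ii): $|a\theta_0-u_1|<u_1/2$.} Now $u_1R/(4U)\le\theta_0\le R$. Hence $0<\xi\le\xi_0$, and $\xi=\Omega(t\Psi R/M)$ by Lemma~\ref{lem:walk}. Each failing block contributes at least $M\Gamma=\Omega(bt^2\Psi^2R^2/(QM))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\begin{proof}
We draw $\bm v$ uniformly in Lemma~\ref{lem:family} and show that each block fails with constant probability.

\noindent\textbf{Part (a).} Let $\kappa_1=1/(8C_0^2)$. We may assume $R\le\kappa_1N$, because $\Exc$ is nondecreasing in $R$ and~\eqref{eq:rate} is $\Omega(1)$ at $R=\kappa_1N$. Choose $b=1$, $t=\lceil1/\epsilon\rceil$, and
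\begin{align*}
r&=\lfloor\min\{d-3,\ \kappa_1N/R,\ (\kappa_1N)^{2/3}\}\rfloor\ge1,\\
M&=\lceil C_0t\Psi\max\{R,\sqrt r\}\rceil.
\end{align*}
Then $r\max\{R,\sqrt r\}\le\kappa_1N$, so~\eqref{eq:fit} holds.

Fix all secrets except $v_l$, and let $P_\pm$ be the output laws for $v_l=\pm1$. Put $\delta_*=\delta/(e^\epsilon-1)\le10^{-4}$. For any event $O$, changing one edge multiplies $\Pr[O]+\delta_*$ by at most $e^\epsilon$. Take $O=\{\theta^{(l)}<0\}$. Since $4t\epsilon\le8$, we have $P_+(O)\le e^8(P_-(O)+\delta_*)$, and so
\[
P_+(O^c)+P_-(O)\ge e^{-8}-10^{-4}>2\cdot10^{-4}.
\]
Both terms are probabilities of events on which block $l$ fails. By Lemma~\ref{lem:family}, the average excess risk is
\[
\Omega\big(\min\{Rr,R^2\sqrt r\}/N\big).
\]
Substitute the three possible values of $r$, and write $x=RN^{-1/3}$. Up to constants, the resulting terms are $Rd/N$, $R^2\sqrt d/N$, $1$, $x^{3/2}$, $x$, and $x^2$. The last four are at least $\min\{1,x^2\}$, which proves (a).

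\noindent\textbf{Part (b).} Since $R^2\le k\le\min\{d,N^{2/3}\}$, the quantity~\eqref{eq:rate} is at least $R^2\sqrt k/N$. So (a) covers the case where $k/R^2$ is bounded, and we may assume that it exceeds a large constant. For a small constant $\kappa_2$, choose
\begin{align*}
b&=\lfloor\tfrac12\log_2(k/R^2)\rfloor,& t&=\lfloor\kappa^2b/(16\epsilon)\rfloor,\\
r&=\lfloor\kappa_2k/b\rfloor,& M&=\lceil C_0t\Psi\sqrt{kb}/Q\rceil.
\end{align*}
Then $b\ge16/\kappa^2$, $r,t\ge1$, and $rb+3\le d$. The first condition in~\eqref{eq:fit} holds because $Q\le\sqrt k/R$ and $rb\le k$. Also $b=O(L)$ and $k^{3/2}\sqrt L\le N$, so
\[
rQM=O(\kappa_2k^{3/2}\sqrt b\,\Psi/\epsilon)=O(\kappa_2n_1).
\]
This gives the second condition for small $\kappa_2$.

Fix all secrets except $\bm v_l$. Replacing $\bm v_l$ in the input graph by a fixed element of $\mathcal W$ changes output probabilities by a factor of at most $e^{4t\epsilon}$. After this replacement, the output is independent of $\bm v_l$. Hoeffding's inequality therefore gives
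\[
\Pr[l\text{ does not fail}]\le e^{4t\epsilon}e^{-\kappa^2b/2}\le e^{-\kappa^2b/4}\le e^{-4}.
\]
By Lemma~\ref{lem:family}, the average excess risk is at least a constant times $rbt^2\Psi^2R^2/(QMn_1)\asymp R^2\sqrt{kb}/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gcon}}\label{app:gcon}
\begin{proof}
{\sf GCON} minimizes $\cL+\frac{\Lambda+\Lambda'}2\|\Th\|_F^2+\frac1{n_1}\langle\bm B,\Th\rangle$ without constraints. Each column of $\bm B$ has a uniform direction and an Erlang radius with shape $d$ and rate $\beta$. After its update of $\Lambda$, the calibration in Theorem~1 of~\cite{gcon} satisfies
\[
\Lambda'\ge0,\quad\Lambda\ge\frac{cc_2c_{sf}}N,\quad c_\theta\ge\frac{c_1}\Lambda,\quad\beta\le\frac\epsilon{cc_2c_\theta\Psi}.
\]
Here $c_{sf}$ is the $(1-\delta/c)$-quantile of the Erlang law with shape $d$ and rate one. That law gives $[0,d/10]$ mass at most $(d/10)^d/d!<1/2$, so $c_{sf}\ge d/10$. Hence $\Lambda=\Omega(d/N)$ and $1/(n_1\beta)=\Omega(1/(N\Lambda))$.

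Let $b_0$ be the $\bm e_0$-coordinate of the first column of $\bm B$. It is symmetric, with $\E b_0^2=(d+1)/\beta^2$ and $\E b_0^4=3(d+1)(d+3)/\beta^4$. By the Paley--Zygmund inequality, $b_0\ge\sqrt{d/2}/\beta$ with probability at least $1/48$. Put $\zeta=\min\{1,d/N+d^{1/4}/\sqrt N\}$. On this event,
\begin{equation}\label{eq:push}
(\Lambda+\Lambda')\frac{u_1}2+\frac{b_0}{n_1}=\Omega\Big(\Lambda+\frac{\sqrt d}{N\Lambda}\Big)=\Omega(\zeta).
\end{equation}

Take an edgeless graph with $A=\lfloor\kappa_3\zeta n_1\rfloor$ anchor groups from Appendix~\ref{app:family}, now with $a=1$. Here $\kappa_3$ is a small constant, and $A\ge1$ because $\zeta n_1=\Omega(\sqrt N)$. All other labeled nodes are fillers. Some global minimizer has column norms at most $\sqrt{U^2+1}\le R$.

The perturbed objective separates over coordinates. In the first column, its derivative with respect to $\theta_0$ is
\[
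(2A/n_1)F_1'(\theta_0)+(\Lambda+\Lambda')\theta_0+b_0/n_1.
\]
For small $\kappa_3$, Eq.~\eqref{eq:push} makes this nonnegative at $\theta_0=u_1/2$. So with probability at least $1/48$, the output has $\theta_0\le u_1/2$ and $\Exc\ge2A\gamma_0/n_1=\Omega(\zeta)$. On this input $\Exc$ is always nonnegative, and the theorem follows.
\end{proof}

\end{document}
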